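# On the Probability of a Lucky Coefficient Vector in Semi-Supervised Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint training adjusts a supervised regression by shrinking its predictions on the unlabeled data. Ryan and Culp call a coefficient vector lucky if a small adjustment lowers the unlabeled prediction risk. This paper asks how likely luck is. For a coefficient vector with a uniformly random direction and an optimally tuned ridge baseline, we find the best possible bounds for every number of features and every rank of the unlabeled data. Unless the first order effect of the adjustment vanishes identically, the probability lies between 31.7% and 68.3% under every covariate shift. The result rests on a sharp inequality of independent interest: every nonconstant quadratic polynomial in Gaussian variables exceeds its mean with probability at least $\mathbb P(\chi^2_1>1)=0.3173\ldots$. This constant was known for semidefinite quadratic forms. For indefinite forms, the best earlier bound known to us is about $0.03$. The proof writes the probability as an average of angles in the complex plane and compares the angles pointwise. Nonzero imputations, oracle tuning, and sparse coefficients are also treated.

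**Keywords:** covariate shift, Gaussian quadratic forms, joint training, usefulness of unlabeled data

## 1. Introduction

A central problem in semi-supervised learning is to say when unlabeled data help (Chapelle et al., 2006). For linear regression, the joint trained elastic net (Culp, 2013; Ryan and Culp, 2015) uses the unlabeled features in a penalty on the unlabeled predictions. Laria et al. (2020) extended it to generalized linear models. Its benefit depends on how the true coefficient vector $\beta$ is aligned with the two feature sets. Alignment plays a similar role for supervised ridge regression under covariate shift (Patil et al., 2024).

Ryan and Culp (2015) divided the parameter space into lucky and unlucky parts. In a two-feature example they found a random direction to be lucky more often than not. They suggested that luck may be more common with many features, low dimensional unlabeled data, or sparse coefficients. This raises a question that does not appear to have been studied: *over all labeled and unlabeled designs, how large and how small can the probability of luck be?*

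For a tuned ridge baseline, luck is the event that a quadratic form in $\beta$ falls below its mean. Sharp bounds for such events are known in special cases. A nonzero positive semidefinite form in centered Gaussian variables falls below its mean with probability between $1/2$ and $0.6827$ (Székely and Bakirov, 2003; Roosta-Khorasani et al., 2015). Traceless forms with only one eigenvalue of a given sign are covered by the inequalities of Hájek (1962) for generalized Student distributions. The forms that govern luck, however, can have many eigenvalues of each sign. For general indefinite forms, He et al. (2008) showed that each side of the mean has probability at least $3/100$, and they used this to analyze semidefinite relaxations. The optimal fourth moment inequality of He et al. (2010) gives $(2\sqrt3-3)/15\approx0.031$. The $1/e$ bound for log-concave laws, which goes back to Grünbaum (1960), does not apply because $\chi^2_1$ is not log-concave.

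We obtain the optimal constant $0.3173\ldots$ for all quadratic polynomials, including indefinite ones and those with linear terms. We also obtain the optimal constant for traceless forms with a given bound on the number of negative eigenvalues. These inequalities answer the question above.

Section 2 previews the answer through examples, and Section 3 sets up the problem. Section 4 develops the probability inequalities, and Section 5 applies them to joint training. Numerical values are in Section 6 and a discussion is in Section 7. Proofs are collected in Appendix A.

## 2. The Chance that Unlabeled Data Help

Let $T_j$ have Student's distribution with $j$ degrees of freedom, let $Z$ be standard normal, and put

$$q_j=\mathbb P(|T_j|>1),\qquad q_\infty=\mathbb P(|Z|>1)=0.3173\ldots.$$

Suppose that the $p\ge2$ labeled features are orthonormal and that $\beta$ is uniform on the sphere of radius $\rho$. The next two examples follow from Criterion (3) in Section 3.

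**Single Extrapolation Example:** There is one unlabeled row, the coordinate vector $e_1$. Extra shrinking helps exactly when $\beta_1^2$ is below its average $\rho^2/p$. The variable $\beta_1^2$ is usually small and occasionally large, so this event has probability $1-q_{p-1}$, which tends to $68.3\%$.

**Complementary Extrapolation Example:** The unlabeled rows are $e_2,\dots,e_p$. Extra shrinking now helps when $\beta_2^2+\dots+\beta_p^2$ is below its average, that is, when $\beta_1^2>\rho^2/p$. The probability is $q_{p-1}$, which tends to $31.7\%$.

These examples turn out to be the extremes over all designs. No pattern of collinearity and no extent of extrapolation moves the probability beyond them. Unlabeled data of low rank raise the lower limit but leave the upper limit unchanged.

## 3. A Framework for Lucky Coefficients

The feature matrices $X_L$ and $X_U$ are fixed. Write $S=X_L^TX_L$ and $W=X_U^TX_U$. As in Ryan and Culp (2015), $S$ is a correlation matrix, and it may be singular. Given $\beta$, the response $Y_L$ has mean $X_L\beta$ and covariance $\sigma^2I$ with $\sigma>0$. Normal errors are not needed. The *unlabeled risk* of an estimator $\widehat\beta$ is

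$$\mathcal R(\widehat\beta;\beta)=\mathbb E\big[\|X_U(\widehat\beta-\beta)\|_2^2\,\big|\,\beta\big].$$

For $\lambda>0$, the extreme version of joint trained ridge regression is

$$\widehat\beta_\gamma=\arg\min_b\ \|Y_L-X_Lb\|_2^2+\lambda\|b\|_2^2+\gamma\|X_Ub\|_2^2. \tag{1}$$

In the notation of Ryan and Culp, $\lambda=\lambda_2$, $\gamma=\gamma_1$, and $\gamma_2=\infty$. Call $\beta$ *lucky* if $\mathcal R(\widehat\beta_\gamma;\beta)$ has a negative derivative at $\gamma=0$. This is the condition $\sigma^2>\sigma^2_{\rm LB}(\beta)$ of their Corollary 11. Define

$$G=(S+\lambda I)^{-1},\qquad C=GWGWG,\qquad Q=\tfrac12(CS+SC). \tag{2}$$

Part (a) below is their condition in matrix form, and part (c) is classical.

**Proposition 1**

*(a) The derivative of $\mathcal R(\widehat\beta_\gamma;\beta)$ at $\gamma=0$ is $2(\lambda\beta^TQ\beta-\sigma^2\operatorname{tr}Q)$, and $\operatorname{tr}Q\ge0$.*

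*(b) For fixed $S$ and $\lambda$, the map $W\mapsto C$ is a rank preserving bijection of the positive semidefinite matrices.*

*(c) Let $\beta$ be random with mean $\beta_0$ and covariance $\sigma^2\Omega^{-1}$. For every $X_U$, the estimator $(S+\Omega)^{-1}(X_L^TY_L+\Omega\beta_0)$ has the smallest average risk among affine functions of $Y_L$.*

Let $\beta$ be uniform on the sphere of radius $\rho$. By part (c), the value

$$\lambda^\star=p\sigma^2/\rho^2$$

minimizes both the average labeled risk and the average unlabeled risk of supervised ridge regression; see also Dicker (2016). Put $v=\sqrt p\,\beta/\rho$. At $\lambda=\lambda^\star$,

$$\beta\text{ is lucky}\iff v^TQv<\operatorname{tr}Q\iff v^T\widetilde Qv<0,\qquad \widetilde Q=Q-\frac{\operatorname{tr}Q}{p}I. \tag{3}$$

A design is *neutral* if $\widetilde Q=0$. In that case the derivative vanishes on the whole sphere, as happens when $S=W=I$. The sign in Criterion (3) depends only on the direction of $v$, so $v$ may be replaced by a standard normal vector.

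## 4. Geometry of Gaussian Quadratic Polynomials

Let $f$ be a nonconstant polynomial of degree at most two in independent standard normal variables, with $\mathbb Ef=0$. After a rotation,

$$f=\sum_i\Big\{\frac{a_i}{2}(z_i^2-1)+b_iz_i\Big\}. \tag{4}$$

Its cumulant generating function is

$$K(s)=\frac12\sum_i\Big\{-\log(1-a_is)-a_is+\frac{b_i^2s^2}{1-a_is}\Big\}=\frac12\int\frac{s^2}{1-ys}\,\nu(dy). \tag{5}$$

Here $\nu=\sum_i\nu_i$, where $\nu_i$ has density $|y|$ between $0$ and $a_i$ and an atom of mass $b_i^2$ at $a_i$. The function $K$ extends analytically to the open upper half plane $\mathbb H$, and $e^{K(ix)}$ is the characteristic function of $f$.

### 4.1 Probability as an Average Angle

**Proposition 2** *For each $t>0$, the equation $K(s)=-t$ has exactly one root in $\mathbb H$. Its argument $\Theta_f(t)\in(0,\pi)$ is continuous in $t$ and tends to $\pi/2$ as $t\to0$. Moreover,*

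$$\mathbb P(f>0)=\frac1\pi\int_0^\infty\Theta_f(t)e^{-t}\,dt. \tag{6}$$

The roots trace the steepest descent path of saddlepoint theory (Daniels, 1954). Up to a change of variable and sign, $K$ belongs to a class introduced by Rogers (1983), for which Kwaśnicki (2019) studied this path under the name *spine*. Proposition 2 specializes those ideas, and we give a direct proof. The new step is the comparison that follows.

### 4.2 Extremal Angles

The angle function $\Theta_f$ is unchanged when $f$ is multiplied by a positive number. Let $\Theta_j$ and $\Theta_\infty$ be the angle functions of

$$f_j=\frac12\Big(z_0^2-\frac{z_1^2+\dots+z_j^2}{j}\Big),\qquad f_\infty=\frac12(z_0^2-1).$$

These polynomials are positive with probabilities $q_j$ and $q_\infty$.

**Proposition 3** *Let $f$ be as in Equation (4), and let $t>0$.*

*(a) $\Theta_f(t)\ge\Theta_\infty(t)$. The inequality is strict unless $f$ has a single nonzero term, with $a_i>0$ and $b_i=0$.*

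*(b) If all $b_i=0$, $\sum_ia_i=0$, and at most $j$ of the $a_i$ are negative, then $\Theta_f(t)\ge\Theta_j(t)$.*

Integrating these inequalities in Equation (6) gives the following theorem.

**Theorem 4** *Let $z$ be a standard normal vector of any dimension.*

*(a) Every nonconstant real polynomial $f$ of degree at most two satisfies*

$$q_\infty\le\mathbb P\big(f(z)>\mathbb Ef(z)\big)\le1-q_\infty.$$

*The lower bound is attained exactly when $f(z)=c(u^Tz)^2+c'$ with $u\ne0$ and $c>0$. The upper bound is attained exactly when the same holds with $c<0$.*

*(b) If $A\ne0$ is symmetric and traceless with at most $j$ negative eigenvalues, then $\mathbb P(z^TAz>0)\ge q_j$. Equality holds for the form $f_j$.*

The upper bound in part (a) is the lower bound applied to $-f$. Applying the theorem to $f_j$ shows that $1/2=q_1\ge q_2\ge\dots\ge q_\infty$.

The earlier semidefinite results use Lagrange multipliers together with the unimodality of gamma convolutions. Unimodality can fail once linear terms are present, and the angle comparison does not use it.

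**Remark 5** *A sum of $n$ independent copies of $f$ has angle function $\Theta_f(t/n)$. By Proposition 3, it exceeds its mean with probability at least $\mathbb P(\chi^2_n>n)$, which is again sharp.*

## 5. Bounds on the Probability of Luck

**Theorem 6** *Let $p\ge2$, let $\beta$ be uniform on the sphere of radius $\rho$, and let $\lambda=\lambda^\star$. Every design that is not neutral and has $\operatorname{rank}(X_U)=r$ satisfies*

$$q_{\min(r,\,p-1)}\ \le\ \mathbb P(\beta\text{ is lucky})\ \le\ 1-q_{p-1}.$$

*For all $1\le r\le p$ and all $\rho,\sigma>0$, these bounds are the infimum and supremum over such designs.*

Thus a single direction of extrapolation gives at least even odds, however collinear the labeled data are. For $2\le r\le p$ and $p\ge3$, there are designs on which luck is less likely than not.

The upper bound also holds for every $\lambda\ge\lambda^\star$. Indeed, since $\operatorname{tr}Q\ge0$, luck then implies $v^TQv<\operatorname{tr}Q$. For a fixed ridge parameter, a probability above $68.3\%$ therefore means that the baseline is regularized too little.

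The same ceiling applies to adjustments of any size.

**Corollary 7** *Let $p\ge2$ and let $\beta$ be uniform on the sphere of radius $\rho$. On any design, an estimator linear in $Y_L$ has smaller unlabeled risk than ridge regression at $\lambda^\star$ with probability at most $1-q_{p-1}$. This covers joint trained ridge regression at any fixed $(\gamma_1,\gamma_2,\lambda_2)$, and the bound is sharp within that family.*

Linear terms appear when $\beta$ has a nonzero mean or the unlabeled responses are imputed by a fixed vector $y_0\neq0$. Replace Estimator (1) by

$$\widehat\beta_\gamma=\arg\min_b\ \|Y_L-X_Lb\|_2^2+(b-\beta_0)^T\Omega(b-\beta_0)+\gamma\|y_0-X_Ub\|_2^2, \tag{7}$$

where $\Omega$ is positive definite, and define luck as before.

**Theorem 8** *Let $\beta\sim N(\beta_0,\sigma^2\Omega^{-1})$. For every design and every $y_0$, either the derivative of the risk of Estimator (7) at $\gamma=0$ vanishes for all $\beta$, or*

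$$q_\infty\le\mathbb P(\beta\text{ is lucky})\le1-q_\infty.$$

*Neither constant can be improved uniformly in $p$.*

The figures of Ryan and Culp (2015) use a different tuning. For each $\beta$, they take the value $\lambda(\beta)$ that minimizes the labeled risk of supervised ridge regression. Theorem 6 therefore does not conflict with their two-feature example. The next result shows that their tuning obeys the same limits in high dimensions. If $W$ is a multiple of $S^{1/2}$, the derivative defining luck vanishes at $\lambda(\beta)$, so that case is excluded.

**Theorem 9** *Fix $B\ge1$. Suppose the eigenvalues of $S$ lie in $[1/B,B]$ and $W$ is not a scalar multiple of $S^{1/2}$. Let $\beta$ be uniform on the sphere of radius $\rho$, and use any measurable choice of $\lambda(\beta)$. As $p\to\infty$,*

$$q_\infty-o(1)\le\mathbb P(\beta\text{ is lucky})\le1-q_\infty+o(1),$$

*uniformly in $S$, $W$, $\rho$, and $\sigma$. Both constants are sharp.*

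Sparsity does allow probabilities outside these limits, but it allows them on both sides. Call $\beta$ *uniformly $k$-sparse* if its support is a uniformly chosen set of $k$ coordinates and it is uniform on the sphere of radius $\rho$ within that support. Its mean and covariance are the same as before, so $\lambda^\star$ remains optimal and Criterion (3) still applies.

**Proposition 10** *Let $\beta$ be uniformly $k$-sparse with $k<p$, and let $\lambda=\lambda^\star$.*

*(a) If $k$ divides $p$, every design has $\mathbb P(\beta\text{ is lucky})\le1-q_\infty k/p$.*

*(b) There is a labeled design with the following property. One choice of a single unlabeled row makes the probability of luck at least $1-k/p$. For any $\varepsilon>0$, another choice makes it at most $k/p+\varepsilon$.*

## 6. Numerical Examples

Table 1 evaluates Theorem 6. Its entries are rounded values of the Student distribution function and involve no simulation. The last column has the dimensions used in the simulations of Ryan and Culp (2015).

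| $(p,r)$ | $(2,2)$ | $(3,1)$ | $(3,2)$ | $(10,3)$ | $(1000,1)$ | $(1000,5)$ | $(1000,100)$ |
|---|---|---|---|---|---|---|---|
| Infimum | 0.500 | 0.500 | 0.423 | 0.391 | 0.500 | 0.363 | 0.320 |
| Supremum | 0.500 | 0.577 | 0.577 | 0.657 | 0.682 | 0.682 | 0.682 |

Table 1: Sharp limits on the probability of luck over designs that are not neutral.

## 7. Discussion

A tuned ridge baseline leaves no first order gain on average, but this alone does not stop an adjustment from helping nearly every coefficient vector. The results here show that at least $31.7\%$ of directions are always unlucky. Low dimensional unlabeled data improve the worst case. More features and sparser coefficients widen the range in both directions.

The results concern how often the adjustment helps, not how much. The upper bounds do not cover a value of $\gamma$ chosen from the responses or with knowledge of $\beta$. They also do not cover the lasso, whose risk is not quadratic in $\beta$. The exact constant in Proposition 10(a) and the extension of Theorem 9 to singular $S$ are left open.

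## Appendix A. Proofs

### A.1 Framework

**Proof of Proposition 1** (a) The derivative of $\widehat\beta_\gamma=(S+\lambda I+\gamma W)^{-1}X_L^TY_L$ at zero is $-GW\widehat\beta_0$. Given $\beta$, the estimator $\widehat\beta_0$ has mean $GS\beta$, bias $-\lambda G\beta$, and covariance $\sigma^2GSG$. The derivative of the risk is therefore

$$-2\,\mathbb E\big[(\widehat\beta_0-\beta)^TWGW\widehat\beta_0\,\big|\,\beta\big]=2\lambda\beta^TCS\beta-2\sigma^2\operatorname{tr}(CS).$$

Both $C$ and $S$ are positive semidefinite, so $\operatorname{tr}(CS)\ge0$.

(b) We have $G^{-1/2}CG^{-1/2}=(G^{1/2}WG^{1/2})^2$. Squaring is a rank preserving bijection of the positive semidefinite matrices.

(c) With $\epsilon=Y_L-X_L\beta$, the estimation error is $(S+\Omega)^{-1}\{X_L^T\epsilon-\Omega(\beta-\beta_0)\}$. It has mean zero and is uncorrelated with $Y_L$. Adding an affine function of $Y_L$ to the estimator thus produces no cross term in the average risk. ∎

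### A.2 Geometry Results

**Proof of Proposition 2** Write $s=xe^{i\varphi}$ with $x>0$ and $0<\varphi<\pi$. Put $\zeta=s/(1-ys)$ and $m(s)=\frac12\int|\zeta|^2\,\nu(dy)>0$. Note that $\operatorname{Im}\zeta=\operatorname{Im}s/|1-ys|^2>0$. Equation (5) gives

$$\operatorname{Im}K(s)=\frac{\sin\varphi}{2}\int(2\cos\varphi-xy)\,|\zeta|^2\,\nu(dy), \tag{8}$$

$$\cos\varphi\,\operatorname{Im}K(s)-\sin\varphi\,\operatorname{Re}K(s)=m(s)\sin\varphi. \tag{9}$$

Wherever $K$ is real in $\mathbb H$, Equation (9) gives $K=-m<0$. Since $sK'(s)=K(s)+\frac12\int\zeta^2d\nu$, at such points

$$\operatorname{Re}\{sK'(s)\}=-\int(\operatorname{Im}\zeta)^2\,d\nu<0. \tag{10}$$

*Step 1: $K$ is real at one point of each semicircle.* Fix $x$. If $\nu$ has no mass above $3/(2x)$, the integrand in Equation (8) is positive for small $\varphi$. Otherwise $\nu$ has density at least $y$ near $y=1/x$. By Fatou's lemma, the integral over $y\le3/(2x)$ then tends to $+\infty$ as $\varphi\to0$, while the rest stays bounded. In both cases $\operatorname{Im}K>0$ for small $\varphi$. The same argument for $-f$ gives $\operatorname{Im}K<0$ for $\varphi$ near $\pi$.

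Now $\partial_\varphi\operatorname{Im}K=\operatorname{Re}(sK')$, so every zero of $\operatorname{Im}K$ is a strict downcrossing by Inequality (10). Hence there is exactly one zero $\varphi(x)$. It is smooth in $x$ by the implicit function theorem.

*Step 2: the level increases from $0$ to $\infty$.* Put $s(x)=xe^{i\varphi(x)}$ and $t(x)=-K(s(x))$. Differentiating gives

$$\frac{t'(x)}{-sK'(s)}=\frac1x+i\varphi'(x).$$

Taking real parts and using Inequality (10) shows that $t'(x)>0$. Near zero, $K(s)\sim\operatorname{Var}(f)s^2/2$, so $t(x)\to0$ and $\varphi(x)\to\pi/2$ as $x\to0$.

On the circular arc from $ix$ to $s(x)$, Step 1 gives $\cos\varphi\operatorname{Im}K\le0$. On that arc, Equation (9) therefore implies

$$-\operatorname{Re}K(s)\ge m(s)\ge\frac12\int\frac{x^2}{(1+x|y|)^2}\,\nu(dy). \tag{11}$$

As $x\to\infty$, the right side increases to $\frac12\int y^{-2}d\nu$. This is infinite, because $\nu$ has either an atom at zero or density at least $|y|$ on one side of zero. In particular $t(x)\to\infty$. Thus $\Theta_f(t(x))=\varphi(x)$ defines a continuous function on $(0,\infty)$ with the stated limit.

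*Step 3: inversion.* The law of $f$ has no atoms, so the formula of Gil-Pelaez (1951) states that

$$\mathbb P(f>0)=\frac12+\frac1\pi\lim_{\varepsilon\to0,\ R\to\infty}\operatorname{Im}\int_{i\varepsilon}^{iR}e^{K(s)}\frac{ds}{s}.$$

Deform the path within $\mathbb H$ into three pieces: the arc from $i\varepsilon$ to $s(\varepsilon)$, the curve $s(x)$ for $\varepsilon\le x\le R$, and the arc from $s(R)$ to $iR$. The first arc contributes $o(1)$ because $\varphi(\varepsilon)\to\pi/2$. The last contributes $o(1)$ by Inequality (11). Integration by parts shows that the imaginary part of the middle integral satisfies

$$\int_\varepsilon^Re^{-t(x)}\varphi'(x)\,dx\longrightarrow-\frac\pi2+\int_0^\infty\Theta_f(t)e^{-t}dt.$$

This proves Equation (6). ∎

**Proof of Proposition 3** *Step 1: the extremal angle functions are monotone.* By symmetry, $\Theta_1\equiv\pi/2$. For $2\le j\le\infty$, let $c=1/j$ and let $K_j$ be the cumulant generating function of $f_j$. Along the ray $s=xe^{i\varphi}$,

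$$\partial_x\operatorname{Im}K_j(s)=\frac{\sin\varphi}{2}\big(|1-s|^{-2}-|1+cs|^{-2}\big),$$

which has the sign of $2\cos\varphi-(1-c)x$. Since $K_j(0)=0$, the function $\operatorname{Im}K_j$ has no zero on a ray with $\varphi\ge\pi/2$, and at most one zero on any other ray. So $\Theta_j$ is injective and less than $\pi/2$. It is continuous with limit $\pi/2$ at zero, so it is strictly decreasing.

*Step 2: reduction.* Let $\varphi=\Theta_f(t)$. If $\varphi\ge\pi/2$, Step 1 proves all the claims, so assume $\varphi<\pi/2$. It suffices to find $t^*\le t$ at which the relevant extremal angle function equals $\varphi$. In part (a), $t^*<t$ gives strict inequality.

Rescale $f$ so that the root of $K(s)=-t$ is $e^{i\varphi}$, and put

$$d(y)=\frac1{1-2y\cos\varphi+y^2}.$$

By Equations (8) and (9), a polynomial with measure $\nu$ satisfies $K(e^{i\varphi})=-t$ if and only if

$$\int(y-2\cos\varphi)\,d(y)\,\nu(dy)=0\quad\text{and}\quad\int d(y)\,\nu(dy)=2t. \tag{12}$$

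In words, the measure $d(y)\nu(dy)$ has barycenter $2\cos\varphi$ and mass $2t$.

*Step 3: part (a).* Some nonzero piece $\mu_i=d(y)\nu_i(dy)$ has barycenter at least $2\cos\varphi>0$, and this forces $a_i>0$. Let $\mu^{(x)}$ be the measure with density $y\,d(y)$ on $[0,x]$. It is the measure that Conditions (12) attach to the polynomial $xf_\infty$. Its mass increases continuously to infinity with $x$.

Choose $x\ge a_i$ so that $\mu^{(x)}$ and $\mu_i$ have the same mass. Then $\mu^{(x)}$ is obtained from $\mu_i$ by spreading the atom at $a_i$ over $[a_i,x]$. Its barycenter is therefore at least $2\cos\varphi$, and strictly larger if $b_i\ne0$. The barycenter of $\mu^{(x')}$ tends to zero as $x'\to0$, so it equals $2\cos\varphi$ at some $x^*\in(0,x]$.

Let $2t^*$ be the mass of $\mu^{(x^*)}$. By Conditions (12), $\Theta_\infty(t^*)=\varphi$, and

$$2t^*\le\mu_i(\mathbb R)\le2t.$$

The first inequality is strict if $b_i\ne0$. The second is strict if $f$ has another nonzero term. This proves part (a).

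*Step 4: part (b).* Put $A(a)=\int_0^ad(y)\,dy$. Let $X$ be its inverse, defined on the open interval $A(\mathbb R)$, and put $\Lambda(\alpha)=\int_0^\alpha X(u)\,du$. We use three facts.

- $X'=1-2X\cos\varphi+X^2$. Hence $X$ is strictly concave where $X<\cos\varphi$, which includes all negative arguments and a neighborhood of zero.
- On that range, the chord slope $h(\alpha)=X(\alpha)/\alpha$, with $h(0)=1$, is strictly decreasing.
- $\Lambda$ is convex with minimum $\Lambda(0)=0$, and $\Lambda(A(a))=\int_0^ay\,d(y)\,dy$.

Let $\alpha_i=A(a_i)$. Since $y(2\cos\varphi-y)d(y)=d(y)-1$, the first of Conditions (12) reads $\sum_i(\alpha_i-a_i)=0$. Tracelessness and Conditions (12) together are thus equivalent to

$$\sum_iX(\alpha_i)=0,\qquad\sum_i\alpha_i=0,\qquad\sum_i\Lambda(\alpha_i)=2t. \tag{13}$$

Let $M>0$ be the sum of the positive $\alpha_i$. Pad the negative $\alpha_i$ with zeros to get $j$ numbers, whose mean is $-M/j$. Jensen's inequality gives

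$$\sum_{\alpha_i<0}X(\alpha_i)\le-M\,h(-M/j),\qquad\sum_{\alpha_i<0}\Lambda(\alpha_i)\ge j\Lambda(-M/j). \tag{14}$$

It follows that $\sum_{\alpha_i>0}\alpha_ih(\alpha_i)\ge Mh(-M/j)$. So some $\alpha_l\in(0,M]$ satisfies

$$h(\alpha_l)\ge h(-M/j)\ge h(-\alpha_l/j).$$

For small $\alpha>0$ we have $h(\alpha)<h(-\alpha/j)$. Hence $h(\alpha^*)=h(-\alpha^*/j)$ for some $\alpha^*\in(0,\alpha_l]$. Equivalently, $X(-\alpha^*/j)=-X(\alpha^*)/j$.

The list made of $\alpha^*$ and $j$ copies of $-\alpha^*/j$ therefore corresponds to the polynomial $X(\alpha^*)f_j$. It satisfies Equations (13) at the level $t^*$ given by

$$2t^*=\Lambda(\alpha^*)+j\Lambda(-\alpha^*/j)\le\Lambda(\alpha_l)+j\Lambda(-M/j)\le2t,$$

where the last step uses Inequalities (14). So $\Theta_j(t^*)=\varphi$ with $t^*\le t$. For $j=1$, this shows that $\varphi<\pi/2$ cannot occur. ∎

### A.3 Bounds on the Probability of Luck

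**Proof of Theorem 6** By Criterion (3), the probability of luck is $\mathbb P(z^T\widetilde Qz<0)$. The nonzero traceless matrix $\widetilde Q$ has at most $p-1$ eigenvalues of each sign. Theorem 4(b) applied to $\widetilde Q$ gives the upper bound.

The form $v^TQv$ vanishes on $\ker C$, which has dimension $p-r$. Since $\operatorname{tr}Q\ge0$, the form $v^T\widetilde Qv$ is nonpositive there. So $\widetilde Q$ has at most $r$ positive eigenvalues, and Theorem 4(b) applied to $-\widetilde Q$ gives the lower bound.

For sharpness, note that the probability is continuous in $Q$ wherever $\widetilde Q\ne0$. It is unchanged by positive rescaling of $C$ or $S$, and by rotating both together. Every symmetric matrix is orthogonally similar to one with constant diagonal, so any positive definite $S$ can be turned into a correlation matrix by these operations. By Proposition 1(b), we may therefore use any positive definite $S$ and any positive semidefinite $C$ of rank $r$.

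For the supremum, take $S=I$ and let $C\to e_1e_1^T$ through matrices of rank $r$. The probability tends to $1-q_{p-1}$. For the infimum when $r=p$, take $S=I$ and $C=I-\frac12e_1e_1^T$, which gives $q_{p-1}$.

For the infimum when $r<p$, let $N_\varepsilon$ be the upper triangular matrix of order $r+1$ with diagonal $(0,\varepsilon,\dots,r\varepsilon)$ and with every entry above the diagonal equal to $-1$. Its eigenvalues are distinct, so $N_\varepsilon=VDV^{-1}$ with $V$ real and $D$ diagonal, nonnegative, and of rank $r$. Take

$$C=VDV^T\oplus0,\qquad S=(VV^T)^{-1}\oplus I.$$

Then $CS=N_\varepsilon\oplus0$, and $2Q\to(I-\vec1\,\vec1^{\,T})\oplus0$ as $\varepsilon\to0$. The limit is traceless. Its nonzero eigenvalues are $1$, with multiplicity $r$, and $-r$. So the probability tends to $q_r$. ∎

**Proof of Corollary 7** The risk of the linear estimator minus that of ridge regression has the form $D(\beta)=\beta^TA\beta+c$ with $A$ symmetric. Proposition 1(c) gives $\mathbb ED\ge0$. On the sphere, $D-\mathbb ED$ is a traceless quadratic form. If that form is zero, $D$ is never negative. Otherwise Theorem 4(b) gives

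$$\mathbb P(D<0)\le\mathbb P(D<\mathbb ED)\le1-q_{p-1}.$$

For sharpness, let $\gamma\downarrow0$ in the single extrapolation example. Every lucky $\beta$ is eventually improved, so Fatou's lemma applies. ∎

**Proof of Theorem 8** For $\gamma$ in a two-sided neighborhood of zero, Estimator (7) is affine in $Y_L$. Its risk is a polynomial of degree at most two in $\beta$, with coefficients smooth in $\gamma$. By Proposition 1(c), the average risk is minimized at $\gamma=0$. The derivative at zero is thus a polynomial of degree at most two with mean zero, and Theorem 4(a) applies.

For sharpness, take $\beta_0=0$, $y_0=0$, and $\Omega=\lambda I$. Luck is then the event $z^TQz<\operatorname{tr}Q$. The single extrapolation example gives $1-q_\infty$. The last construction in the proof of Theorem 6 gives probabilities tending to $q_r$, and $q_r\to q_\infty$ as $r\to\infty$. ∎

**Proof of Theorem 9** All implied constants depend only on $B$. Write $\lambda=\eta\lambda^\star$, $W_0=S^{1/2}$, and

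$$G_\eta=(1+\lambda^\star)(S+\eta\lambda^\star I)^{-1}.$$

On $\mathcal I=[B^{-10},B^{10}]$, the matrices $G_\eta$, $G_\eta^{-1}$, and $dG_\eta/d\eta$ have bounded operator norms. Let $Q_\eta$ and $P_\eta$ be the matrix $Q$ of Display (2), computed with $G_\eta$ from $W$ and from $W_0$, respectively. Thus $P_\eta=S^2G_\eta^3$, and luck at $\eta$ means $\eta v^TQ_\eta v<\operatorname{tr}Q_\eta$. Rescaling $W$ does not affect luck, so assume $\operatorname{tr}Q_1=\operatorname{tr}P_1$.

For symmetric $A$, put $\xi(A)=v^TAv-\operatorname{tr}A$. It has mean zero and variance at most $2\|A\|_F^2$. For a smooth family $A_\eta$ and an interval $\mathcal J$ containing $1$, integrating the derivative gives

$$\mathbb E\sup_{\eta\in\mathcal J}|\xi(A_\eta)-\xi(A_1)|\le\sqrt2\,|\mathcal J|\sup_{\eta\in\mathcal J}\|A_\eta'\|_F. \tag{15}$$

*Step 1: the oracle value is close to $\lambda^\star$.* In an eigenbasis of $S$ with eigenvalues $s_i$, the labeled risk is $\sum_is_i(\sigma^2s_i+\lambda^2\beta_i^2)/(s_i+\lambda)^2$. Its derivative in $\eta$ is a positive multiple of $\eta v^TP_\eta v-\operatorname{tr}P_\eta$. This is negative near zero and positive for large $\eta$. So $\hat\eta=\lambda(\beta)/\lambda^\star$ satisfies

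$$\hat\eta\,v^TP_{\hat\eta}v=\operatorname{tr}P_{\hat\eta}. \tag{16}$$

The condition number of $P_\eta$ is at most $B^{10}$ and $\|v\|_2^2=p$, so $\hat\eta\in\mathcal I$. On $\mathcal I$, the trace of $P_\eta$ has order $p$, and $\|P_\eta\|_F+\|P'_\eta\|_F=O(\sqrt p)$. Inequality (15) now gives

$$1/\hat\eta-1=\xi(P_{\hat\eta})/\operatorname{tr}P_{\hat\eta}=O_{\mathbb P}(p^{-1/2}).$$

*Step 2: a matrix estimate.* Put $\Delta_\eta=Q_\eta-P_\eta$ and $\delta=\|\Delta_1\|_F$. We claim that

$$\delta>0\quad\text{and}\quad\sup_{\eta\in\mathcal I}\|\Delta_\eta'\|_F=O(\delta). \tag{17}$$

Let $T(H)=WHW-W_0HW_0$. In the eigenbasis of $S$, write $G_\eta=\operatorname{diag}(g_i)$. Then

$$(\Delta_\eta)_{ij}=\tfrac12g_ig_j(s_i+s_j)\,T(G_\eta)_{ij}. \tag{18}$$

Put $M=G_1^{1/2}WG_1^{1/2}$, $M_0=G_1^{1/2}W_0G_1^{1/2}$, and $F=M-M_0\ne0$. Equation (18) gives $\|M^2-M_0^2\|_F=O(\delta)$.

Let $u$ and $u_0$ be eigenvectors of $M$ and $M_0$ with eigenvalues $\mu,\mu_0\ge0$. The quantities $u^T(M^2-M_0^2)u_0$, $u^TMFu_0$, and $u^TFM_0u_0$ equal $u^TFu_0$ multiplied by $\mu+\mu_0$, $\mu$, and $\mu_0$, respectively. Summing squares over orthonormal eigenbases shows that $\|MF\|_F$ and $\|FM_0\|_F$ are $O(\delta)$. Since $M_0^{-1}$ is bounded and $F^2=MF-M_0F$,

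$$\|F\|_F+\|F^2\|_F=O(\delta).$$

In particular $\delta>0$. With $\bar H=G_1^{-1/2}HG_1^{-1/2}$,

$$G_1^{1/2}T(H)G_1^{1/2}=F\bar HF+F\bar HM_0+M_0\bar HF.$$

Hölder's inequality for Schatten norms gives $\|F\bar HF\|_F\le\|\bar H\|_{\rm op}\|F^2\|_F$. Hence $\|T(H)\|_F=O(\delta\|H\|_{\rm op})$. Differentiating Equation (18) and applying this bound to $H=G_\eta$ and $H=G_\eta'$ proves Claim (17).

*Step 3: conclusion.* By Equation (16), luck at $\hat\eta$ is equivalent to

$$\xi(\Delta_{\hat\eta})+(1-1/\hat\eta)\operatorname{tr}\Delta_{\hat\eta}<0.$$

With probability tending to one, $|\hat\eta-1|\le p^{-1/3}$. Since $\operatorname{tr}\Delta_1=0$, Claim (17) then bounds the second term by $O(\delta\sqrt p\,|\hat\eta-1|^2)=O(\delta p^{-1/6})$. By Inequality (15), the first term is $v^T\Delta_1v+O_{\mathbb P}(\delta p^{-1/3})$.

Write $v=\sqrt p\,z/\|z\|_2$. Then $\|z\|_2^2/p\to1$ in probability, and $\mathbb E(z^T\Delta_1z)^2=2\delta^2$. Carbery and Wright (2001) show that a Gaussian polynomial $g$ of degree at most two with $\mathbb Eg^2=1$ satisfies $\mathbb P(|g|\le\varepsilon)\le c\sqrt\varepsilon$ for an absolute constant $c$. The probability of luck is therefore $\mathbb P(z^T\Delta_1z<0)+o(1)$, uniformly, and Theorem 4(a) gives the bounds.

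When $S=I$, Equation (16) gives $\hat\eta=1$. The examples of Section 2 then prove sharpness. ∎

**Proof of Proposition 10** (a) We use the partition argument familiar from the problem of nonnegative $k$-sums (Manickam and Singhi, 1988). Generate the support by partitioning the coordinates uniformly into $p/k$ blocks of size $k$ and then picking a block uniformly. Since $\widetilde Q$ is traceless, every partition has a block on which the principal submatrix of $\widetilde Q$ has nonnegative trace. On such a block, either the form is zero or Theorem 4(a) makes it positive with probability at least $q_\infty$. So $\beta$ is unlucky with probability at least $q_\infty k/p$.

(b) Put $n=p-1$. Let the first $n$ labeled features be orthonormal, and let the last be their standardized sum, so that

$$S=\begin{pmatrix}I&\vec1/\sqrt n\\ \vec1^{\,T}/\sqrt n&1\end{pmatrix}.$$

For $a\ne0$, the single unlabeled row $G^{-1}a$ makes $C$ a positive multiple of $aa^T$. Luck is then the event

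$$(a^Tv)(a^TSv)<a^TSa.$$

If $a=e_1$, this holds whenever $v_1=0$, which has probability $1-k/p$.

Now let $a=(\vec1^{\,T},-(1-\tau)\sqrt n)^T$ with $\tau>0$. Then $Sa=\tau(\vec1^{\,T},\sqrt n)^T$ and $a^TSa=\tau^2n$. When $v_p=0$, luck requires $(\sum_iv_i)^2<\tau n$. The probability of this tends to zero with $\tau$, and $\mathbb P(v_p\ne0)=k/p$. ∎
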